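\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}

\begin{document}

\title{On the Order and Length of Local Transformations\\ of Fractional Variational Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every irrational $\alpha\in(0,1)$, no algorithm decides whether a quadratic variational problem in two variables, with polynomial coefficients and Caputo derivatives of order $\alpha$, admits a nonzero local transformation of order at most one in each variable, mixed derivatives being allowed. The number of terms that such a transformation needs has no computable bound. For autonomous problems in one variable we give a sharp bound on the orders needed in transformations with constant coefficients. We also exhibit a family of Lagrangians with six unknowns that admit a transformation of order at most one exactly when their orders avoid a fractal set, essentially the Rauzy gasket.
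\end{abstract}

\section{Introduction}

The second theorem of \citet{noether} attaches an identity between the Lagrange expressions to each symmetry that contains an arbitrary function. To use it one must first find the symmetry, and so one needs to know how complicated a symmetry can be. For linear systems of integer order with constant coefficients this is well understood. In one variable the orders of the generators are controlled by Kronecker's minimal indices (see \citet{forney}), and in mechanics they are tied to the count of constraints (\citet{htz}). In several variables the generators are syzygies over a polynomial ring (see \citet{lp}). Linear equations over that ring can be solved by an algorithm (\citet{hermann}), although the solutions may have doubly exponential degree (\citet{mm}).

Variational problems with fractional derivatives go back to \citet{riewe}; for the Caputo case see \citet{agrawal}. The second Noether theorem for them is due to \citet{mal}. If the action is invariant under $\bar x^k=x^k+T^kp$, where $p$ is arbitrary, then $\sum_k\tilde T^k(E_k)=0$, where the $E_k$ are the Lagrange expressions and $\tilde T^k$ is the adjoint of $T^k$. Her operators of the first kind are
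\begin{equation}\label{first}
T^k=a_0^k(t)+a_1^k(t)\,{}^C_aD_t^{\beta_{k1}}+\dots+a_l^k(t)\,{}^C_aD_t^{\beta_{kl}},\qquad 0<\beta_{ki}\le 1,
\end{equation}
and those of the second kind have right derivatives instead. She also considers certain operators of higher order and, for multiple integrals, operators with one unmixed derivative in each variable. Gauge invariant fractional electromagnetism was studied by \citet{lazo}, and there are versions of the second theorem on time scales (\citet{martins}), with time delay (\citet{odz}) and for nonlocal fields (\citet{heredia}).

We know of no bounds on the order or on the number of terms needed in a fractional local transformation, and hence in its Noether identity. The second quantity is a new feature of the fractional theory, since a bound on the order in \eqref{first} leaves $l$ free. We prove the following.
\begin{itemize}
\item If an autonomous single integral problem has $r$ independent local symmetries with constant coefficients, then it has $r$ such symmetries of total order at most $\sigma+\varepsilon$. Here $\sigma$ is the sum of the orders in the Lagrangian and $\varepsilon>0$ is arbitrary (Theorem~\ref{upper}).
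\item The $\varepsilon$ cannot be dropped. For an explicit family with six unknowns and $\sigma=r=2$, a nonzero symmetry of the first or second kind, or a combination of the two, exists exactly when the orders lie outside a fractal set. Near that set the least possible $l$ is unbounded (Theorem~\ref{gasket}).
\item For double integrals with one irrational order and polynomial coefficients, the existence of a nonzero symmetry of order at most one in each variable is undecidable, and its length has no computable bound (Theorem~\ref{two}). These Lagrangians belong to the class of \citet{mal}. The operators are the two-variable version of \eqref{first}, with mixed derivatives and any number of terms.
\item In four variables, with constant coefficients and the orders $\alpha$ and $1-\alpha$, we drop the restriction on the order of the symmetry. For sums of squares of integer linear forms, one can decide whether a symmetry with constant coefficients shifts a given field by an arbitrary function if and only if $\alpha$ is rational (Theorem~\ref{four}).
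\end{itemize}

Several ideas come from other fields. The fractal is the Rauzy gasket (\citet{ar,levitt,as}), and the reduction in Lemma~\ref{rauzy} is an algebraic form of the induction for systems of isometries (\citet{dyn,ahs}; compare \citet{cmr}). Storing counters by means of irrational constants is an idea used for timed automata by \citet{miller}. The arithmetic coding of machines is that of \citet{minsky} and \citet{conway}. Machines were encoded in linear equations over other rings by \citet{mm} and \citet{grab}.

Section~\ref{prelim} fixes the notation and describes how a Caputo derivative can act on an operator of order at most one. The theorems are in Section~\ref{main}, which treats single integrals first (Subsection~\ref{single}) and then multiple integrals (Subsection~\ref{multiple}). Section~\ref{example} works out two choices of orders.

\section{Fractional Derivatives and Their Symbols}\label{prelim}

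Standard facts used here can be found in \citet{samko}. We work on $[0,1]$. The left and right Riemann--Liouville integrals are denoted by $I^\beta$ and $I_-^\beta$. The left and right Caputo derivatives are
\[
D^\beta=I^{\lceil\beta\rceil-\beta}\Big(\frac{d}{dt}\Big)^{\lceil\beta\rceil}\quad(\beta\ge0),\qquad
D_-^\beta=-I_-^{1-\beta}\frac{d}{dt}\quad(0<\beta<1).
\]
On $\Omega=[0,1]^d$ a subscript $i$ refers to the variable $x_i$, and $D^\beta=D_1^{\beta_1}\cdots D_d^{\beta_d}$.

Let $\cP$ be the space of smooth functions on $\Omega$ which, for each $i$, do not depend on $x_i$ near the face $x_i=0$. It contains the constants and the space $C_c^\infty$ of smooth functions supported in the interior. The operators $D_i^\beta$ preserve $\cP$, commute on it, and satisfy $D_i^\gamma D_i^\beta=D_i^{\beta+\gamma}$ there. If $p\in\cP$ and $\beta>0$, then $D_i^\beta p$ vanishes near $x_i=0$ and equals $I_i^\gamma D_i^{\beta+\gamma}p$.

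An \emph{operator} is a finite sum $T=\sum_\beta a_\beta(x)D^\beta$ with $a_\beta\in C^1(\Omega)$. Its \emph{symbol} is $T(x,s)=\sum_\beta a_\beta(x)s^\beta$. Operators with constant coefficients are identified with their symbols, which form an integral domain $R$. The \emph{order} of a vector of operators is the largest $\beta_i$ occurring in it. Its \emph{length} is the total number of nonzero terms in its components. For $d=1$, a \emph{two-sided operator} may also contain terms $b_\beta(t)D_-^\beta$ with $0<\beta<1$ and $b_\beta\in C^1$.

\begin{definition}
A vector of operators $T=(T^1,\dots,T^n)$ is a local symmetry of a functional $\J$ if $\J(u+Tp)=\J(u)$ for all $u\in C^1(\Omega,\R^n)$ and all $p\in\cP$.
\end{definition}

This is the invariance of \citet{mal}, tested on smooth functions $p$. We shall often use the following observation.

\begin{remark}\label{squares}
Suppose that the Lagrangian is a sum of squares of linear forms, with continuous coefficients, in the fields and their derivatives. Then $\J(u+h)=\J(u)$ for all $u$ if and only if every form vanishes on $h$. For necessity take $u=0$.
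\end{remark}

We need two formulas in one variable. First, for $f\in C^1$ and $0<\delta<1$,
\begin{equation}\label{comm}
D^\delta(tf)-tD^\delta f=I^{1-\delta}\big(\delta f+(1-\delta)f(0)\big).
\end{equation}
This follows from $tI^\mu g-I^\mu(tg)=\mu I^{\mu+1}g$ with $\mu=1-\delta$ and $g=f'$. Second, for $\chi\in C_c^\infty$ and $s\to+\infty$ we have, uniformly on $[0,1]$,
\begin{equation}\label{asym}
e^{-st}D^\beta(e^{st}\chi)\sim\sum_{j\ge0}\binom\beta j s^{\beta-j}\chi^{(j)},\qquad
e^{st}D_-^\beta(e^{-st}\chi)\sim\sum_{j\ge0}(-1)^j\binom\beta j s^{\beta-j}\chi^{(j)}.
\end{equation}
Indeed, by Laplace inversion the first expression equals $(2\pi)^{-1}\int(s+i\xi)^\beta\hat\chi(\xi)e^{it\xi}d\xi$, and the Taylor remainder of $(s+i\xi)^\beta$ after $N>\beta$ terms is $O(|\xi|^Ns^{\beta-N})$. The second expansion follows by reflection.

Taking $\chi=1$ near an interior point $x$, we see that the functionals $p\mapsto D^\beta p(x)$ on $C_c^\infty$ are linearly independent. By taking products, the same holds for every $d$. In particular, an operator determines its symbol.

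\begin{lemma}\label{rigid}
Let $d=1$ and $0<\delta<1$. Let $T,S$ be two-sided operators of order at most one such that $Sp=D^\delta Tp$ for all $p\in C_c^\infty$. Then neither contains a right derivative, and
\[
T(t,s)=A(s)+cts^{1-\delta},\qquad S(t,s)=s^\delta T(t,s)+\delta c
\]
for some $c\in\R$ and some $A\in R$ with exponents in $[0,1-\delta]$.
\end{lemma}

\begin{proof}
Let $b_\beta$ and $\tilde b_\beta$ be the coefficients of $D_-^\beta$ in $T$ and $S$. If $p$ is supported in $(t_0,1)$, then for $t\le t_0$
\[
Tp(t)=\int_{t_0}^1 k(t,\tau)p(\tau)\,d\tau,\qquad k(t,\tau)=\sum_\beta \frac{b_\beta(t)}{\Gamma(-\beta)}(\tau-t)^{-\beta-1},
\]
and $S$ has a similar kernel $\tilde k$. Hence $D_t^\delta k=\tilde k$ for $t\le t_0<\tau<1$ and, by analyticity, for all $\tau>t_0$. Expand both sides at $\tau=\infty$. The powers $\tau^{-\beta-1-j}$, with $0<\beta<1$ and $j=0,1,\dots$, are distinct, so $D^\delta(t^jb_\beta)=t^j\tilde b_\beta$ on $[0,t_0]$. The cases $j=0,1$, formula \eqref{comm} and the injectivity of $I^{1-\delta}$ give $\delta b_\beta+(1-\delta)b_\beta(0)=0$. Since $t_0$ is arbitrary, $b_\beta=0$ and $\tilde b_\beta=0$.

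Now write $T=\sum a_\beta D^\beta$. Take $\phi,\chi\in C_c^\infty$ with $\chi=1$ near the support of $\phi$, and put $p=e^{st}\chi$. Integration by parts gives $\int e^{-st}\phi\, Sp\,dt=\int D_-^\delta(e^{-st}\phi)\,Tp\,dt$. By \eqref{asym},
\[
\int_0^1\phi(t)S(t,s)\,dt\sim\sum_\beta\sum_{j\ge0}(-1)^j\binom\delta j s^{\beta+\delta-j}\int_0^1a_\beta\phi^{(j)}dt .
\]
The exponents on the left lie in $[0,1]$. The highest term on the right shows that $\beta+\delta\le1$ whenever $a_\beta\not\equiv0$. All the numbers $\beta+\delta$ then lie in $(0,1]$, so the exponents $\beta+\delta-j$ are distinct, and each term with a negative exponent vanishes. Thus $a_\beta'=0$ for $\beta<1-\delta$ and $a_{1-\delta}''=0$, in the sense of distributions. The remaining terms give the formula for $S$.
\end{proof}

For the next lemma let $d=2$, fix $\alpha\in(0,1)$, and put
\[
K_if=\alpha^{-1}\big(D_i^\alpha(x_if)-x_iD_i^\alpha f\big).
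\]
By \eqref{comm}, $K_if=I_i^{1-\alpha}f$ if $f$ vanishes on $x_i=0$. Let $\cS\subset R$ be the space of symbols with exponents in $[0,1]^2$. We define two \emph{partial} linear maps from $\cS$ to $\cS$:
\begin{align*}
\sD_iF&=s_i^{\alpha}F, &&\text{defined if all exponents of $F$ have }\beta_i\le1-\alpha,\\
\sK_iF&=s_i^{\alpha-1}F, &&\text{defined if all exponents of $F$ have }\beta_i>1-\alpha.
\end{align*}
An equation containing these maps includes the assertion that they are defined.

\begin{lemma}\label{freeze}
Let $T,S$ be operators of order at most one on $[0,1]^2$. If $Sp=D_i^\alpha Tp$ for all $p\in\cP$, then $S(x,\cdot)=\sD_iT(x,\cdot)$ at every interior point $x$. If $Sp=K_iTp$ for all $p\in\cP$, then $S(x,\cdot)=\sK_iT(x,\cdot)$ at every interior point $x$. For constant coefficients both converses hold.
\end{lemma}

\begin{proof}
The converses follow from the composition rules on $\cP$. For the direct statements take $p=\phi(x_i)\psi(x')$, where $x'$ is the other variable, and fix $x'\in(0,1)$. The functionals $\psi\mapsto D^{\beta'}\psi(x')$ are independent, so the relation holds separately for the terms with each exponent $\beta'$. We may therefore work in the single variable $t=x_i$.

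If $S=D^\alpha T$, apply Lemma~\ref{rigid} with $\delta=\alpha$ and then take $p=1$. Since $T1$ is constant and $S1=\alpha c$, we get $c=0$, as required.

If $S=KT$, then $Tp=D^{1-\alpha}Sp$ for $p\in C_c^\infty$. Lemma~\ref{rigid} gives $S=A+cts^\alpha$ and $T=s^{1-\alpha}S+(1-\alpha)c$, where $A$ has exponents in $[0,\alpha]$. Taking $p=1$, we find that the constant term of $A$ equals $(1-\alpha)c\,K1$. But $K1$ is a nonzero multiple of $t^{1-\alpha}$. Hence $c=0$ and $A$ has no constant term, so the exponents of $T$ lie in $(1-\alpha,1]$.
\end{proof}

\section{Main Results}\label{main}

We first bound the orders for single integrals and show that the bound is sharp. We then show that, for double integrals, the length has no computable bound.

\subsection{Single Integral Case}\label{single}

Let $x=(x^1,\dots,x^n)$, $m\le n$ and $0<\alpha_k\le1$. Consider the autonomous functional
\begin{equation}\label{auto}
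\J(x)=\int_0^1L(x,D^{\alpha_1}x^1,\dots,D^{\alpha_m}x^m)\,dt,\qquad L\in C^1(\R^{n+m}),
\end{equation}
and put $\sigma=\alpha_1+\dots+\alpha_m$. Symmetries with constant coefficients are called \emph{independent} if they are linearly independent over $R$.

\begin{theorem}\label{upper}
Suppose that \eqref{auto} has $r\ge1$ independent local symmetries with constant coefficients. Then for every $\varepsilon>0$ it has $r$ such symmetries whose orders add up to at most $\sigma+\varepsilon$. If all the $\alpha_k$ are integer multiples of one number $\omega>0$, this also holds with $\varepsilon=0$.
\end{theorem}

\begin{proof}
In this proof all symmetries have constant coefficients. We may assume that $r$ is the largest number of independent ones.

We first reduce to a linear system. Let $W=\{w\in\R^{n+m}:\nabla L\cdot w\equiv0\}$, and for $T\in R^n$ write
\[
(T,s^{\alpha_1}T^1,\dots,s^{\alpha_m}T^m)=\sum_\beta w_\beta s^\beta .
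\]
If every $w_\beta$ lies in $W$, then $T$ is a symmetry. Conversely, let $T$ be a symmetry and suppose that $\gamma$ is the largest exponent with $w_\gamma\notin W$. Let $z(t)$ be the argument of $L$ along $x$, and put $g_\beta(t)=\nabla L(z(t))\cdot w_\beta$. The first variation in the direction $TI^\gamma\phi$ vanishes for all $\phi\in C_c^\infty$. Therefore $g_\gamma+\sum_{\beta<\gamma}I_-^{\gamma-\beta}g_\beta=0$, and so $g_\gamma(1)=0$. Affine functions $x$ give every value of $z(1)$, so $w_\gamma\in W$, a contradiction.

Put $\alpha_k=0$ for $k>m$. We have shown that the symmetries are the solutions of a system $CT=0$, where the $k$th column of $C$ has entries in $\R+\R s^{\alpha_k}$. After discarding dependent rows, $C$ has $n-r$ rows.

Let $\Lambda_\beta\subset\R^n$ be the space of the coefficients of $s^\beta$ in symmetries of order at most $\beta$. Multiplication by powers of $s$ shows that $\Lambda_\beta$ increases with $\beta$. Symmetries whose leading coefficient vectors are linearly independent are themselves independent, so $\dim\Lambda_\beta\le r$. Set
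\[
\mu_j=\inf\{\beta\ge0:\dim\Lambda_\beta\ge j\}\in[0,\infty],\qquad j=1,\dots,r.
\]
It suffices to prove that $\sum\mu_j\le\sigma$, for we can then choose linearly independent leading vectors successively from the spaces $\Lambda_{\mu_j+\varepsilon/r}$.

We use the standard device of counting on an almost invariant (F{\o}lner) set. For a large integer $h$ let
\[
F=h^{-1}\Z+\sum_{k=1}^m\{0,1,\dots,h-1\}\alpha_k,\qquad \nu=\#\big(F\cap[0,1)\big).
\]
By periodicity, an interval of length $c$ contains $\nu c+O(\nu/h)$ points of $F$. If $y\in F$ and $y+\alpha_k\notin F$, then $y-j\alpha_k\in F$ for $0\le j<h$. For fixed $k$ and such $y\in[0,1)$, all these points are distinct modulo $1$. Hence $(F+\alpha_k)\setminus F$ has at most $\nu/h$ points per unit length.

Fix $c\ge1$. Let $V$ be the space of symmetries in which each $T^k$ has exponents in $F\cap[0,c-\alpha_k]$. It is defined by at most $(n-r)\nu c+O(\nu/h)$ real equations in $\nu(nc-\sigma)+O(\nu/h)$ unknowns. Filtering $V$ by order, we obtain
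\[
\nu(rc-\sigma)-O(\nu/h)\le\dim V\le\sum_{\beta\in F\cap[0,c]}\dim\Lambda_\beta\le\nu\sum_{j=1}^r\big(c-\min(\mu_j,c)\big)+O(\nu/h).
\]
Divide by $\nu$, let $h\to\infty$, and then let $c\to\infty$. This gives $\sum\mu_j\le\sigma$.

Finally, suppose that all $\alpha_k\in\omega\Z$. The terms of a symmetry with exponents in $\beta+\omega\Z$ form a symmetry, which can be divided by $s^{\beta-\omega\lfloor\beta/\omega\rfloor}$. Thus $\Lambda_\beta=\Lambda_{\omega\lfloor\beta/\omega\rfloor}$, and the infima $\mu_j$ are attained.
\end{proof}

The last assertion is in substance Kronecker's bound. The theorem shows that a nonzero symmetry of the first kind exists when $\sigma<r$, and also when $\sigma=r$ if the orders are commensurable. To examine the case $\sigma=r$ in general, take
\begin{equation}\label{six}
L_\alpha=\sum_{k=1}^3\big(D^{\alpha_k}x^k-y^k\big)^2+\Big(\sum_{k=1}^3(y^k-x^k)\Big)^2,
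\qquad 0<\alpha_k<1,\quad \alpha_1+\alpha_2+\alpha_3=2 .
\end{equation}

Consider the following step on triples $\lambda\in(0,\infty)^3$. If the entries are distinct and the largest exceeds the sum of the other two, subtract that sum from the largest; otherwise stop. Let $N(\lambda)\in\{0,1,\dots,\infty\}$ be the number of steps that can be made. For the orders in \eqref{six} put
\[
N_\alpha=N(1-\alpha_1,1-\alpha_2,1-\alpha_3),\qquad \mathcal G=\{\alpha:N_\alpha=\infty\}.
\]
Apart from a countable union of segments, the triples $(1-\alpha_k)_k$ with $\alpha\in\mathcal G$ form the Rauzy gasket. Thus the Hausdorff dimension of $\mathcal G$ lies between $1.19$ and $1.7415$ (\citet{gm,ps}); we do not use this fact in the proofs.

\begin{theorem}\label{gasket}
Let $\J_\alpha=\int_0^1L_\alpha\,dt$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, $\J_\alpha$ has a nonzero local symmetry with constant coefficients of order at most $1+\varepsilon$.
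\item[(ii)] If $\alpha\notin\mathcal G$, it has one of order at most $1$.
\item[(iii)] Let $T\ne0$ be a vector of two-sided operators of order at most $1$, possibly with variable coefficients, such that $\J_\alpha(u+Tp)=\J_\alpha(u)$ for all $u$ and all $p\in C_c^\infty$. Then the length of $T$ is at least $2N_\alpha+4$. In particular, no such $T$ exists if $\alpha\in\mathcal G$.
\end{itemize}
\end{theorem}

The proof rests on an algebraic lemma. For $\lambda\in(0,\infty)^3$ put $a_k=\lambda_1+\lambda_2+\lambda_3-\lambda_k$. Let $Z(\lambda)$ be the space of $A\in R^3$ such that $A_k$ has exponents in $[0,\lambda_k]$ and
\begin{equation}\label{syz}
A_1(s^{a_1}-1)+A_2(s^{a_2}-1)+A_3(s^{a_3}-1)=0 .
\end{equation}

\begin{lemma}\label{rauzy}
If $N(\lambda)<\infty$, then $Z(\lambda)\ne0$. Every nonzero element of $Z(\lambda)$ has length at least $N(\lambda)+2$.
\end{lemma}

\begin{proof}
A nonzero solution of \eqref{syz} has at least two terms. If two entries of $\lambda$ coincide, say $\lambda_2=\lambda_3$, then $N(\lambda)=0$ and $(0,1,-1)\in Z(\lambda)$. So assume that $\lambda_1>\lambda_2>\lambda_3$, and put
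\[
b=\lambda_1-\lambda_2=a_2-a_1,\qquad c=\lambda_1-\lambda_3=a_3-a_1 .
\]
If $\lambda_1\le\lambda_2+\lambda_3$, then $N(\lambda)=0$ and $(s^b-s^c,\;s^c-1,\;1-s^b)\in Z(\lambda)$.

Otherwise one step leads to $\lambda'=(\lambda_1-a_1,\lambda_2,\lambda_3)$, for which the exponents in \eqref{syz} are $a_1,b,c$. It is enough to find a linear bijection $Z(\lambda)\to Z(\lambda')$ that strictly shortens every nonzero element.

Let $A_2,A_3$ have exponents in $[0,\lambda_2]$ and $[0,\lambda_3]$, and put $H=A_2s^b+A_3s^c$ and $A_1'=A_1+H$. The exponents of $H$ lie in $(\lambda_1',\lambda_1]$. Equation \eqref{syz} for $(A_1,A_2,A_3)$ and $\lambda$, and equation \eqref{syz} for $(A_1',A_2,A_3)$ and $\lambda'$, are both equivalent to
\begin{equation}\label{red}
A_1'(s^{a_1}-1)=A_2+A_3-H .
\end{equation}
The right side has degree at most $\lambda_1$, so \eqref{red} forces $A_1'$ to have degree at most $\lambda_1'$. Conversely, if $A_1'$ has exponents in $[0,\lambda_1']$, then $A_1=A_1'-H$ has exponents in $[0,\lambda_1]$. This gives the bijection.

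Since $A_1'$ and $H$ have no exponent in common, the length drops by the number of terms of $H$. Suppose that $H=0$. The right side of \eqref{red} then has degree at most $\lambda_2<a_1$, so $A_1'=0$ and $A_3=-A_2$. Hence $A_2(s^b-s^c)=H=0$, and $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gasket}]
Let $X^k$ and $Y^k$ be the components of $T$ that act on $x^k$ and $y^k$. By Remark~\ref{squares}, invariance means that
\begin{equation}\label{cond}
Y^kp=D^{\alpha_k}X^kp\quad(k=1,2,3),\qquad \sum_k(Y^k-X^k)p=0 .
\end{equation}
For constant coefficients this says that $Y^k=s^{\alpha_k}X^k$ and $\sum_kX^k(s^{\alpha_k}-1)=0$. There are two independent solutions, so Theorem~\ref{upper} with $\sigma=r=2$ gives (i). For $\lambda_k=1-\alpha_k$ we have $a_k=\alpha_k$, so Lemma~\ref{rauzy} gives (ii).

For (iii), Lemma~\ref{rigid} shows that $T$ has no right derivatives and that
\[
X^k(t,s)=A_k(s)+c_kts^{\lambda_k},\qquad Y^k(t,s)=s^{\alpha_k}X^k(t,s)+\alpha_kc_k,
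\]
where $A_k$ has exponents in $[0,\lambda_k]$. The coefficient of $t$ in the last equation of \eqref{cond} shows that $(c_ks^{\lambda_k})_k\in Z(\lambda)$. If this element is zero, then $A$ is a nonzero element of $Z(\lambda)$. In either case $Z(\lambda)$ has a nonzero element, each term of which accounts for one term of some $X^k$ and one term of $Y^k$. Lemma~\ref{rauzy} completes the proof.
\end{proof}

\begin{remark}
For $\alpha\in\mathcal G$ the orders of the nonzero local symmetries have infimum $1$, and the infimum is not attained. Any two of them have total order greater than $\sigma=2$, so Theorem~\ref{upper} fails with $\varepsilon=0$. Moreover, each set $\{N_\alpha\ge N_0\}$ is open, and rational orders have $N_\alpha<\infty$. So along rational orders tending to a point of $\mathcal G$, a symmetry of the first kind always exists and its least length tends to infinity.
\end{remark}

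\begin{remark}
The symmetries in (ii) hold for all the functions $p$ admitted by \citet{mal}. Indeed, if $p$ and $D^\beta p$ are of class $C^1$, with $\beta>0$ and $\beta+\alpha_k\le1$, then $D^\beta p=I^{\alpha_k}D^{\beta+\alpha_k}p$, and \eqref{cond} follows. Thus the single integral theorem of that paper applies to $\J_\alpha$, with nonzero operators of the first or second kind or a combination of them, exactly when $\alpha\notin\mathcal G$.
\end{remark}

\subsection{Multiple Integral Case}\label{multiple}

A \emph{register machine} has finitely many registers, holding nonnegative integers, and a finite set $Q$ of states, including an initial state $q_0$ and a final state $q_1\ne q_0$. Each state except $q_1$ carries one instruction. It either increments a register and moves to a given state, or tests a register, decrements it if it is nonzero, and moves to one of two states according to the test. We say that the machine \emph{halts} if it reaches $q_1$ when started at $q_0$ with empty registers. Halting is undecidable (\citet{minsky}).

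\begin{theorem}\label{two}
Fix an irrational $\alpha\in(0,1)$. From any register machine one can compute a functional
\[
\J(u)=\int_{[0,1]^2}\mathcal L(x,u,D_1^\alpha u,D_2^\alpha u)\,dx,
\]
where $\mathcal L$ is a sum of squares of linear forms in $u,D_1^\alpha u,D_2^\alpha u$ with coefficients in $\Z\cup\{\alpha,x_1,x_2\}$, with the following properties.
\begin{itemize}
\item[(i)] If the machine does not halt, then $\J$ has no nonzero local symmetry of order at most one.
\item[(ii)] If it halts after $\ell$ steps, then $\J$ has a nonzero local symmetry of order at most one with constant coefficients. Every nonzero local symmetry of order at most one has length at least $\ell$.
\end{itemize}
Hence the existence of such a symmetry is undecidable. When one exists, its least length is not bounded by any computable function of the density.
\end{theorem}

We pass from the machine to a graph, from the graph to equations between symbols, and from these to a Lagrangian.

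Let $\T=\R/\Z$. A \emph{rotation graph} has vertex set $V\times\T^2$, with $V$ finite, and is given by finitely many \emph{rules}. A rule $e$ consists of $v_e,v_e'\in V$, vectors $d_e,d_e'\in\Z^2$, and none, one or both of the conditions $c_1=0$, $c_2=0$. It supplies an edge
\[
(v_e,c+\alpha d_e)\longrightarrow(v_e',c+\alpha d_e')
\]
for every $c\in\T^2$ that meets its conditions. Paths and cycles may use edges in either direction. A \emph{circulation} is a finitely supported real function on the edges whose inflow equals its outflow at each vertex.

\begin{lemma}\label{graph}
Let $\alpha$ be irrational. From a register machine one can compute a rotation graph $G$, with a rule that supplies a single edge $e_*$, such that $G-e_*$ is a forest. The ends of $e_*$ are joined in $G-e_*$ if and only if the machine halts. If it halts after $\ell$ steps, the joining path has at least $\ell$ edges.
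\end{lemma}

\begin{proof}
Add a register that is incremented after every original instruction. Add also a last phase that empties all the registers, one after another, before the final state is entered. This does not affect halting and does not shorten the run. No configuration is now periodic: the new register grows during the first phase, and the last phase always terminates.

Assign distinct odd primes to the registers, and let $M$ be twice their product. Let an odd integer $n$ represent the register contents by the exponents of these primes in $n$. An instruction multiplies $n$ by a prime, divides it by a prime, or leaves it unchanged. The choice, and the next state, depend only on the state and on $n$ modulo $M$. So the machine induces a partial map on the pairs $(q,n)$ with $n$ odd:
\[
\Phi(q,Mk+\rho)=(q',ak+b),\qquad k\in\Z .
\]
Here $q\ne q_1$, $\rho$ is odd with $0<\rho<M$, and $q'$ and the integers $a\ge1$ and $b$ depend only on $(q,\rho)$. The map $\Phi$ has no periodic points, so the graph joining each point to its image is a forest. Since $\Phi$ is undefined at $(q_1,1)$, the component of $(q_1,1)$ consists of the points whose orbits reach it. It contains $(q_0,1)$ exactly when the machine halts.

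Let $V$ consist of the states $q$ and the pairs $v=(q,\rho)$ above. The rules are
\begin{align*}
(q,c)&\longrightarrow(q,c+\alpha(1,-1)) &&\text{for all }c,\\
(v,c)&\longrightarrow(v,c+\alpha(-M,a)) &&\text{for all }c,\\
(q,c+\alpha(\rho,0))&\longrightarrow(v,c) &&\text{for }c_2=0,\\
(v,c)&\longrightarrow(q',c+\alpha(0,b)) &&\text{for }c_1=0,\\
(q_1,c+\alpha(1,0))&\longrightarrow(q_0,c+\alpha(1,0)) &&\text{for }c_1=c_2=0 .
\end{align*}
The last rule supplies $e_*$. Since $\alpha$ is irrational, the edges of the first two types partition the vertices into two-sided infinite paths, which we call \emph{lines}. For $n\in\Z$ let $[q,n]$ be the line through $(q,\alpha(n,0))$ and $(q,\alpha(0,n))$. These lines are distinct.

A line over $v=(q,\rho)$ has at most one point with $c_2=0$ and at most one with $c_1=0$. So it meets at most one edge of the third type and at most one of the fourth. If it meets both, the two points are $\alpha(Mk,0)$ and $\alpha(0,ak)$ for a unique $k\in\Z$, and each $k$ arises from exactly one line. That line connects $[q,Mk+\rho]$ with $[q',ak+b]$.

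Contract every line of $G-e_*$ to a point. The result is obtained from the graph of $\Phi$ by subdividing its edges, adding isolated vertices and attaching leaves. Contracting disjoint trees preserves connectivity and the existence of cycles, and does not lengthen paths. The lemma follows.
\end{proof}

An \emph{elementary system} is a finite system of equations in unknowns from $\cS$. Each equation is either homogeneous linear with integer coefficients, or has one of the forms $H=\sD_iF$ and $H=\sK_iF$. We may also use nested expressions, by giving each subexpression its own unknown.

Let $\cS^+$ be the space of symbols with exponents in $(0,1]^2$. Identifying $(0,1]$ with $\T$, we regard them as the finitely supported real functions on $\T^2$. Let $\tau_i$ be the bijection of $\cS^+$ that adds $\alpha$ to $\beta_i$ modulo $1$, and write $\tau^d=\tau_1^{d_1}\tau_2^{d_2}$. A circulation on a rotation graph is then a family $F_e\in\cS^+$, indexed by the rules, in which $F_e$ is supported on $\beta_i=1$ if $e$ has the condition $c_i=0$, and
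\begin{equation}\label{balance}
\sum_{e:\,v_e'=v}\tau^{d_e'}F_e=\sum_{e:\,v_e=v}\tau^{d_e}F_e,\qquad v\in V .
\end{equation}

\begin{lemma}\label{system}
From a rotation graph one can compute an elementary system, with the $F_e$ among its unknowns, whose solution space is mapped isomorphically onto the space of circulations by projection to the $F_e$.
\end{lemma}

\begin{proof}
We express three conditions, each with uniquely determined auxiliary unknowns.
\begin{itemize}
\item[(a)] $F\in\cS^+$ if and only if, for $i=1,2$, one can write $F=\sum_{0\le j<1/\alpha}\sD_i^j\sK_iG_{ij}$. Indeed, $\sD_i^j\sK_i$ is injective, and its range consists of the symbols in $\cS$ supported on $j\alpha<\beta_i\le(j+1)\alpha$.
\item[(b)] For $F\in\cS^+$, we have $H=\tau_iF$ if and only if $F=F'+F''$ and $H=\sD_iF'+\sK_iF''$ for some $F',F''$. These must be the parts of $F$ with $\beta_i\le1-\alpha$ and with $\beta_i>1-\alpha$.
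\item[(c)] $F$ is supported on $\beta_i=1$ if and only if $\sK_iF=\sD_iG$ for some $G$. Indeed, the left side is supported on $\beta_i\le\alpha$ and the right side on $\beta_i\ge\alpha$.
\end{itemize}
Impose (a) on every $F_e$, and (c) for each condition of $e$. Build each term of \eqref{balance} by a chain of new unknowns, subject to (a), with consecutive ones related by (b) in the appropriate direction. Then \eqref{balance} is linear. All the added unknowns are determined by the $F_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Apply Lemma~\ref{system} to the graph of Lemma~\ref{graph}. The only information about $\alpha$ needed to write down the system is the integer $\lceil1/\alpha\rceil$. Introduce one field $f$ for each unknown $F$. For each linear equation, put the square of the corresponding form in the fields into $\mathcal L$. For each equation $H=\sD_iF$ add $(h-D_i^\alpha f)^2$. For each equation $H=\sK_iF$ introduce one more field $g$ and add
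\[
(g-x_if)^2+\big(\alpha h-D_i^\alpha g+x_iD_i^\alpha f\big)^2 .
\]
By Remark~\ref{squares}, $T$ is a local symmetry exactly when its components satisfy, on $\cP$, the linear equations, the relations $T^h=D_i^\alpha T^f$, and the pairs of relations $T^g=x_iT^f$, $T^h=K_iT^f$.

If the machine halts, then $G$ has a cycle, which carries a nonzero circulation. Extend it to a solution of the elementary system. By Lemma~\ref{freeze}, the operators $T^f$ with these constant symbols, together with $T^g=x_iT^f$, form a nonzero local symmetry of order at most one. To make all its coefficients constant, see the change of fields at the end of this proof.

Conversely, let $T\ne0$ be a local symmetry of order at most one. Since $T^g=x_iT^f$, some component belonging to an unknown of the system is nonzero. Choose an interior point $x$ where its symbol is nonzero. By Lemma~\ref{freeze}, the symbols $T^f(x,\cdot)$ form a nonzero solution of the elementary system, and by Lemma~\ref{system} they give a nonzero circulation. Its support is finite and has no vertex of degree one, so it contains a cycle. By Lemma~\ref{graph} this cycle passes through $e_*$, the machine halts, and the cycle has at least $\ell$ edges. Distinct edges correspond to distinct terms of $T$, which proves the bound on the length. A computable bound on the least length would bound the running time, and so decide halting.

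The phrase ``with constant coefficients'' in (ii) needs a qualification. The symmetry just constructed has constant coefficients in the fields $f$ and $g-x_if$, and it leaves the latter unchanged. In the original fields its components $T^g=x_iT^f$ have coefficients that are linear in $x$. We claim constancy only in this narrower sense; the other assertions of the theorem do not depend on it.
\end{proof}

\begin{remark}
Theorem~\ref{two} uses the bound on the order. Through Lemma~\ref{freeze}, it also uses functions $p$ that do not vanish on the boundary, as the definition of invariance in \citet{mal} allows. The next theorem uses neither. It asks for a symmetry with $\bar u^1=u^1+p$, that is, one whose Noether identity expresses the first Lagrange expression through the others.
\end{remark}

\begin{theorem}\label{four}
Fix $\alpha\in(0,1)$. Consider densities on $[0,1]^4$ given as sums of squares of linear forms, with integer coefficients, in the $u^j$, $D_i^\alpha u^j$ and $D_i^{1-\alpha}u^j$. The existence of a local symmetry with constant coefficients, of any order, with $T^1=1$ is decidable if and only if $\alpha$ is rational.
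\end{theorem}

\begin{proof}
By Remark~\ref{squares}, the symmetries with constant coefficients are the solutions over $R$ of the linear system formed by the symbols of the given forms. Suppose that $\alpha$ is rational with denominator $q$. The terms of a solution with exponents in $q^{-1}\Z^4$ again form a solution. So we have to solve a linear system, with rational data, over the polynomial ring in the $s_i^{1/q}$. This can be done by an algorithm (\citet{hermann}).

Let $\alpha$ be irrational, and take the elementary system of a machine. Let its unknowns now range over all constant symbols in four variables. Keep the linear equations, and replace
\[
H=\sD_iF\quad\text{by}\quad s_{i+2}^\alpha H=s_i^\alpha F,\qquad\quad
H=\sK_iF\quad\text{by}\quad s_i^{1-\alpha}H=s_{i+2}^{1-\alpha}F .
\]
Add an unknown $T^1$ and the equation $F_{e_*}=s_1s_2T^1$. With three intermediate unknowns, this is four equations with the factors $s_i^\alpha$ and $s_i^{1-\alpha}$. The sum of the squares of the corresponding forms is a density of the stated type.

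If the machine halts, the elementary system has a solution with $F_{e_*}=s_1s_2$. Multiply each monomial $s_1^{\beta_1}s_2^{\beta_2}$ in it by $s_3^{1-\beta_1}s_4^{1-\beta_2}$. This gives a solution of the new system with $T^1=1$.

Conversely, take a solution with $T^1=1$. In the old unknowns keep only the terms with $\beta_1+\beta_3=\beta_2+\beta_4=1$. The equations between these unknowns are homogeneous for both degrees, so they remain true. Now put $s_3=s_4=1$. We obtain elements of $\cS$, with $F_{e_*}=s_1s_2$, that satisfy the elementary system, except that $\sK_i$ may also act on terms with $\beta_i=1-\alpha$. Equation (c) still forces $\beta_i=1$. Reduce all exponents modulo $1$. Both $\sD_i$ and $\sK_i$ become $\tau_i$, so (b) still gives $H=\tau_iF$, and \eqref{balance} holds. We have a circulation with value $1$ on $e_*$, and the machine halts by Lemma~\ref{graph}.
\end{proof}

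We do not know whether the existence of a symmetry of the first kind is decidable for single integrals, even for quadratic Lagrangians with integer coefficients and algebraic orders. By Theorem~\ref{gasket}, such an algorithm would decide whether an algebraic point belongs to $\mathcal G$.

\section{Example}\label{example}

We return to the Lagrangian \eqref{six}. For $\alpha=(7/12,\,2/3,\,3/4)$ we have $N_\alpha=0$, and the proof of Lemma~\ref{rauzy} gives the transformation of the first kind
\begin{align*}
\bar x^1&=x^1+D^{1/12}p-D^{1/6}p, & \bar y^1&=y^1+D^{2/3}p-D^{3/4}p,\\
\bar x^2&=x^2+D^{1/6}p-p, & \bar y^2&=y^2+D^{5/6}p-D^{2/3}p,\\
\bar x^3&=x^3+p-D^{1/12}p, & \bar y^3&=y^3+D^{3/4}p-D^{5/6}p .
\end{align*}

Now let $\theta$ be the real root of $\theta+\theta^2+\theta^3=1$ and put $\alpha_k=1-\theta^k$, so that $\alpha\approx(0.456,\,0.704,\,0.839)$. Since $\theta-\theta^2-\theta^3=\theta^4$, one step takes $(\theta,\theta^2,\theta^3)$ to a permutation of $\theta\cdot(\theta,\theta^2,\theta^3)$. Hence $\alpha\in\mathcal G$. There are nonzero local symmetries of order at most $1+\varepsilon$ for every $\varepsilon>0$, and none of order at most $1$.

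For these orders we can also estimate the cost of approaching order one: \emph{there is a constant $c>0$ such that every nonzero local symmetry with constant coefficients of order at most $1+\varepsilon$ has length at least $c\,\varepsilon^{-1/2}$.}

To see this, take such a symmetry, of length $l$. For each exponent $\beta$ of $X^k$ draw an edge from $\beta$ to $\beta+\alpha_k$. All the vertices lie in $[0,1+\varepsilon]$. The equation $\sum_kX^k(s^{\alpha_k}-1)=0$ says that the coefficients form a circulation, so the graph contains a cycle. Give the edges of this cycle the coefficients $\pm1$ according to their direction, and translate its lowest vertex to $0$. This is a nonzero symmetry whose order is the distance $w$ between the extreme vertices of the cycle. By Theorem~\ref{gasket}, $0<w-1\le\varepsilon$. On the other hand, $w$ is a sum of at most $l$ numbers $\pm\alpha_k$. So $w-1$ is a nonzero algebraic integer in the cubic field $\mathbb Q(\theta)$, and its other two conjugates are $O(l)$. Its norm has absolute value at least $1$, which gives $1\le C\varepsilon l^2$ with an absolute constant $C$.

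\end{document}
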